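\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\def\M{\widehat{\mathcal M}}

\title{Positive Semilinear Dynamic Programming: A Short Analysis Under Stabilizability and Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main result of Li and Bertsekas on infinite horizon positive semilinear dynamic programming. Under their closure, stabilizability, state space, and observability assumptions, the optimal cost is linear, its coefficient vector is the only nonnegative solution of Bellman's equation, a stable optimal policy exists, and value iteration converges from every nonnegative vector. Once the limit of value iteration from zero is constructed, all four statements follow from one chain of inequalities. The proof uses no infinite horizon dynamic programming theory, no Perron--Frobenius theorem, and no fixed point theorem. We also derive their algorithmic and certainty equivalence results under the corresponding assumptions.
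\end{abstract}

\section{Introduction}

In a positive semilinear dynamic programming (DP) problem, the state lies in the nonnegative orthant, and a step of value iteration (VI) turns a nonnegative linear cost function $c'x$ into another one, $G(c)'x$. The minimum in this step is attained by a policy under which the system and the cost per stage are linear. Li and Bertsekas \cite{LB} introduced this class of problems. Assuming stabilizability, observability, and a state space that meets every ray of the orthant, they proved the following.
\begin{itemize}
\item[(a)] The mapping $G$ has a unique nonnegative fixed point $c^*$. This vector is positive, the optimal cost is $(c^*)'x$, some optimal policy is stable, and VI converges to $c^*$ from any nonnegative vector \cite[Props.~1--3]{LB}.
\item[(b)] The vector $c^*$ can also be computed by asynchronous VI, by suitably initialized policy iteration (PI), and by mathematical programming \cite[Props.~4--7]{LB}.
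\item[(c)] Under analogous assumptions, problems with independent or Markov jump parameters have deterministic equivalents \cite[Props.~8--10]{LB}.
\end{itemize}

Statement (a) is the main result, and the others rest on it. Its proof in \cite{LB}, which extends the work of Li and Rantzer \cite{LR}, draws on three outside sources. The general theory of nonnegative cost DP identifies the optimal cost and an optimal policy. A theorem of Yu and Bertsekas \cite[Theorem~5.1]{YB} gives uniqueness and convergence. Stability is proved last, by contradiction, using the Perron--Frobenius theorem.

We show that none of these is needed if stability is proved first. The idea can be seen in one dimension.

\begin{example}[A Scalar Problem]\label{eg}
Suppose that from $x\ge0$ we may move to $2x$ at cost $x$, or to $x/2$ at cost $2x$, with no discounting. Then
$$G(c)=\min\{1+2c,\ 2+c/2\},$$
and VI from zero increases to $c^*=4$. The line that attains the minimum at $c^*$ passes through $(c^*,c^*)$ and lies above the graph of $G$. It is therefore positive at $0$, which forces its slope to be less than $1$. So iteration along this line converges to $c^*$. Every VI sequence is caught between such an iteration and VI from zero, and must converge to $c^*$ as well.
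\end{example}

The same reasoning works in $n$ dimensions when it is applied to $k$-fold compositions. The resulting chain of inequalities, Eq.~\eqref{eq:key}, is used twice: at $c=0$ it gives stability, and then at a general $c$ it gives convergence and uniqueness.

This arrangement is our contribution, and its ingredients are classical. We construct $c^*$ as in \cite{LB}. Bounding VI between VI from zero and the cost of a stationary policy is a standard device for the Riccati equation \cite[Section~3.1]{Ber17}, where stability is established by a separate argument. Our stability estimate expresses the fact that the optimal cost-to-go vanishes along a trajectory of finite cost, which also underlies the Yu--Bertsekas theorem; see \cite[Section~4.4]{Ber22}.

Other approaches to parts of (a) are available. Since $G$ is concave, uniqueness and convergence can be obtained by applying Du's fixed point theorem \cite{Du} to a power of $G$; see \cite[Cor.~5.1.7]{SS} and the related work \cite{PC}. That route requires the proof of the fixed point theorem and a passage from the power back to $G$, and it leaves stability and optimality still to be shown. Al Ahdab and Leth \cite[Theorem~IV.5]{AL} prove uniqueness and geometric convergence under observability for risk-neutral and risk-seeking problems on proper cones. We do not pursue rates of convergence. Peng, Stachurski, and Yang \cite{PSY} compare VI with the iterates of an optimal policy in an abstract setting, but they assume that every policy operator is globally stable, which fails already in Example~\ref{eg}.

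Section~\ref{sec:problem} states the problem, and Section~\ref{sec:main} proves (a). These two sections contain the entire proof of the main result. Section~\ref{sec:alg} deduces (b), and Sections~\ref{sec:stoch} and \ref{sec:jump} deduce (c).

\subsection*{Notation}
Vectors are columns, a prime means transposition, and $\Re^n_+$ is the nonnegative orthant. Inequalities between vectors or matrices are componentwise, so $c>0$ means that every component of $c$ is positive. We write $G^k$ for the $k$-fold composition of $G$. A square matrix $P$ is \emph{stable} if all its eigenvalues have modulus less than $1$. This is equivalent to $P^k\to0$, and it implies $\sum_{k\ge0}P^k=(I-P)^{-1}$.

\section{Deterministic Positive Semilinear Problems}\label{sec:problem}

Let $X\subset\Re^n_+$ and $\alpha\in(0,1]$. At a state $x\in X$, a control $u$ from a nonempty set $U(x)$ incurs a cost $g(x,u)\ge0$ and leads to the state $f(x,u)\in X$. The optimal cost $J^*(x_0)$ is the infimum of
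$$\sum_{k=0}^\infty\alpha^kg(x_k,u_k)\qquad\text{subject to}\quad x_{k+1}=f(x_k,u_k),\quad u_k\in U(x_k).$$
A stationary policy $\mu$ applies $u_k=\mu(x_k)\in U(x_k)$. Its cost is denoted by $J_\mu(x_0)$, and it is \emph{optimal} if $J_\mu=J^*$. We are given a set $\M$ of stationary policies such that
\begin{equation}\label{eq:lin}
f\big(x,\mu(x)\big)=A_\mu x,\qquad g\big(x,\mu(x)\big)=q_\mu'x,\qquad x\in X,\ \mu\in\M,
\end{equation}
for some matrices $A_\mu\ge0$ and vectors $q_\mu$. We call $\mu\in\M$ \emph{stable} if $\alpha A_\mu$ is stable. The following conditions are those of \cite[Assumption~2.1]{LB}, and they are in force through Section~\ref{sec:alg}.

\begin{assumption}\label{asm}
\leavevmode
\begin{itemize}
\item[(a)] \emph{Closure and Attainability}: There is a continuous mapping $G:\Re^n_+\to\Re^n_+$ with
\begin{equation}\label{eq:G}
G(c)'x=\min_{u\in U(x)}\big[g(x,u)+\alpha c'f(x,u)\big],\qquad x\in X,\ c\in\Re^n_+.
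\end{equation}
For each $c$, some $\mu\in\M$ attains this minimum at all $x$.
\item[(b)] \emph{Stabilizability}: Some $\hat\mu\in\M$ is stable.
\item[(c)] \emph{State Space Structure}: Every vector of $\Re^n_+$ is a nonnegative multiple of a point of $X$.
\item[(d)] \emph{Observability}: For some $N$, the optimal $N$-stage cost is positive at every nonzero $x\in X$.
\end{itemize}
\end{assumption}

Let us put these conditions in vector form. For $\mu\in\M$, define
$$P_\mu=\alpha A_\mu',\qquad G_\mu(c)=q_\mu+P_\mu c,$$
so that the bracket in Eq.~\eqref{eq:G} equals $G_\mu(c)'x$ when $u=\mu(x)$. By part (c), $X$ contains a positive multiple of each unit vector, so linear functions on $X$ are ordered in the same way as their coefficient vectors. Hence $q_\mu\ge0$, and part (a) gives $G(c)\le G_\mu(c)$ for all $\mu\in\M$, with equality for at least one $\mu$. We call such a $\mu$ \emph{greedy} for $c$.

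Each $G_\mu$ is monotone since $P_\mu\ge0$. So is $G$: if $c\le d$ and $\mu$ is greedy for $d$, then $G(c)\le G_\mu(c)\le G_\mu(d)=G(d)$. Writing
$$c_k=G^k(0),$$
we obtain by induction
\begin{equation}\label{eq:order}
c_k\le G^k(c)\le G_\mu^k(c),\qquad c\in\Re^n_+,\ \mu\in\M,\ k\ge0.
\end{equation}

We also need the usual finite horizon meaning of these iterates:
\begin{equation}\label{eq:finite}
\begin{aligned}
c_k'x&=\text{the optimal $k$-stage cost from $x$},\\
G_\mu^k(0)'x&=\text{the $k$-stage cost of $\mu$ from $x$}.
\end{aligned}
\end{equation}
Indeed, along any admissible trajectory, Eq.~\eqref{eq:G} gives
\begin{equation}\label{eq:step}
c_{k-t}'x_t\le g(x_t,u_t)+\alpha c_{k-t-1}'x_{t+1},\qquad t=0,\dots,k-1,
\end{equation}
with equality when $u_t$ is chosen by a policy that is greedy for $c_{k-t-1}$. Successive substitution yields the first line of Eq.~\eqref{eq:finite}. The second follows in the same way, with $G_\mu$ in place of $G$ and equality throughout. In particular, part (d) says that $c_N>0$.

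\section{Bellman's Equation and Stable Optimal Policies}\label{sec:main}

The next proposition contains Props.~1--3 of \cite{LB}.

\begin{proposition}\label{prop:main}
Under Assumption~\ref{asm}, there is a vector $c^*>0$ such that:
\begin{itemize}
\item[(a)] $G^k(c)\to c^*$ for every $c\in\Re^n_+$, and $c^*$ is the only solution of $c=G(c)$ in $\Re^n_+$.
\item[(b)] $J^*(x)=(c^*)'x$ for all $x\in X$.
\item[(c)] Every $\mu\in\M$ that is greedy for $c^*$ is stable and optimal. In particular, $\M$ contains a stable optimal policy.
\end{itemize}
\end{proposition}

\begin{proof}
The sequence $\{c_k\}$ is nondecreasing because $c_1\ge0=c_0$ and $G$ is monotone. It is bounded because $c_k\le G^k_{\hat\mu}(0)\le\sum_{i\ge0}P_{\hat\mu}^iq_{\hat\mu}$. Its limit $c^*$ satisfies $c^*\ge c_N>0$ and, by continuity, $G(c^*)=c^*$.

Let $\mu$ be greedy for $c^*$. Then $c^*$ is a fixed point of the affine mapping $G_\mu$, so Eq.~\eqref{eq:order} reads
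\begin{equation}\label{eq:key}
\boxed{\;c_k\le G^k(c)\le G_\mu^k(c)=c^*+P_\mu^k(c-c^*),\qquad c\in\Re^n_+.\;}
\end{equation}
Setting $c=0$ gives $P_\mu^kc^*\le c^*-c_k\to0$. Since $P_\mu^k\ge0$ and $c^*>0$, every entry of $P_\mu^k$ tends to $0$, so $\mu$ is stable.

Both ends of Eq.~\eqref{eq:key} therefore tend to $c^*$ for every $c\in\Re^n_+$, and so do $G^k(c)$ and $G_\mu^k(c)$. If $c=G(c)$, then $c=G^k(c)\to c^*$, so $c=c^*$. Finally, by Eq.~\eqref{eq:finite} and $g\ge0$,
\begin{equation}\label{eq:verify}
c_k'x\le J^*(x)\le J_\mu(x)=\lim_{j\to\infty}G_\mu^j(0)'x=(c^*)'x .
\end{equation}
Letting $k\to\infty$, we obtain $J^*(x)=J_\mu(x)=(c^*)'x$.
\end{proof}

\section{Asynchronous, Policy Iteration, and Programming Algorithms}\label{sec:alg}

The remaining algorithms of \cite{LB} are handled by comparison with VI. The comparisons are standard and follow those of \cite[Section~4]{LB}. We give them in full to show that they need no outside result beyond Prop.~\ref{prop:main}.

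\subsection{Asynchronous Value Iteration}

Partition each vector into blocks, $d=(d^1,\dots,d^m)$, and let block $\ell$ be updated at the times in a set $\mathcal R_\ell$, using possibly outdated values of the blocks:
\begin{equation}\label{eq:async}
d^\ell_{k+1}=\begin{cases}
\text{block $\ell$ of }G\big(d^1_{\tau_{\ell1}(k)},\dots,d^m_{\tau_{\ell m}(k)}\big)&\text{if }k\in\mathcal R_\ell,\\
d^\ell_k&\text{otherwise,}
\end{cases}
\end{equation}
where $0\le\tau_{\ell i}(k)\le k$. We use the box argument of \cite{Ber83}.

\begin{proposition}
Let Assumption~\ref{asm} hold, let every $\mathcal R_\ell$ be infinite, and let $\tau_{\ell i}(k)\to\infty$ for all $\ell,i$. Then the iteration \eqref{eq:async} converges to $c^*$ from any $d_0\in\Re^n_+$.
\end{proposition}

\begin{proof}
Choose $s\ge1$ so that $b=sc^*\ge d_0$, and let $B_j=\{c\mid c_j\le c\le G^j(b)\}$. By monotonicity, $G$ maps $B_j$ into $B_{j+1}$. If $\mu$ is greedy for $c^*$, then $G(b)\le G_\mu(b)=b-(s-1)q_\mu\le b$, so all iterates lie in $B_0$.

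Suppose that $d_k\in B_j$ for all large $k$. Since $B_j$ is a product of intervals and $\tau_{\ell i}(k)\to\infty$, the arguments of $G$ in Eq.~\eqref{eq:async} lie in $B_j$ from some time on. Once each block has been updated after that time, the iterates stay in $B_{j+1}$. Thus every $B_j$ contains a tail of $\{d_k\}$. Both corners of $B_j$ tend to $c^*$ by Prop.~\ref{prop:main}(a), so $d_k\to c^*$.
\end{proof}

\subsection{Policy Iteration and Its Optimistic Form}

For a stable $\mu$, the iterates of $G_\mu$ converge from any vector to its fixed point $c_\mu=(I-P_\mu)^{-1}q_\mu$, and $J_\mu(x)=c_\mu'x$ by Eq.~\eqref{eq:finite}. Starting from $d_0\ge0$ with $G(d_0)\le d_0$, consider the iteration
\begin{equation}\label{eq:pi}
\mu^k\text{ greedy for }d_k,\qquad d_{k+1}=G_{\mu^k}^{\ell_k}(d_k),\qquad \ell_k\in\{1,2,\dots,\infty\},
\end{equation}
where $\ell_k=\infty$ means $d_{k+1}=c_{\mu^k}$. Finite values of $\ell_k$ give optimistic PI. Classical PI from a stable policy $\nu$ corresponds to $\ell_k\equiv\infty$ and $d_0=c_\nu$, which is allowed because $G(c_\nu)\le G_\nu(c_\nu)=c_\nu$.

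\begin{proposition}
Let Assumption~\ref{asm} hold, and let $d_0\in\Re^n_+$ satisfy $G(d_0)\le d_0$. Then every $\mu^k$ in Eq.~\eqref{eq:pi} is stable, $d_k\to c^*$, and $c_{\mu^k}\to c^*$. If $\M$ is finite, then $\mu^k$ is optimal for all large $k$.
\end{proposition}

\begin{proof}
Let $d\ge0$ satisfy $G(d)\le d$, and let $\mu$ be greedy for $d$. Then $G_\mu(d)\le d$, so $G_\mu^j(d)$ is nonincreasing in $j$, and
$$0\le P_\mu^Nd=G_\mu^N(d)-G_\mu^N(0)\le d-c_N<d.$$
Hence $d>0$ and $P_\mu^Nd\le\rho d$ for some $\rho\in(0,1)$. It follows that $P_\mu^{jN}\to0$, so $\mu$ is stable and $G_\mu^j(d)$ decreases to $c_\mu$. The next iterate $d^+$ therefore satisfies
$$c^*\le c_\mu\le d^+\le G(d),\qquad G(d^+)\le G_\mu(d^+)\le d^+,$$
where $c^*\le c_\mu$ because $J^*\le J_\mu$. By induction, $c^*\le c_{\mu^k}\le d_{k+1}\le G^{k+1}(d_0)$, and the right side tends to $c^*$. If $\M$ is finite, the convergent sequence $\{c_{\mu^k}\}$ takes finitely many values, so it eventually equals $c^*$.
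\end{proof}

\subsection{Solution by Mathematical Programming}

\begin{proposition}
Under Assumption~\ref{asm}, $c^*$ is the unique maximizer of the sum of the components of $c$ subject to $0\le c\le G(c)$.
\end{proposition}

\begin{proof}
The vector $c^*$ is feasible. Any feasible $c$ satisfies $c\le G^k(c)\to c^*$, so its components have a strictly smaller sum unless $c=c^*$.
\end{proof}

\section{Stochastic Problems and Certainty Equivalence}\label{sec:stoch}

Now let the next state be $f(x_k,u_k,\theta_k)\in X$ and the cost per stage be $g(x_k,u_k,\theta_k)\ge0$. The parameters $\theta_k$ are independent and identically distributed, and we minimize the expected total cost over policies $u_k=\mu_k(x_k)$. As in \cite{LB}, we take the expectations to be well defined; for example, the parameter set may be countable. The \emph{averaged problem} is the deterministic problem with data
$$\hat f(x,u)=E\{f(x,u,\theta)\},\qquad \hat g(x,u)=E\{g(x,u,\theta)\},$$
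which are required to take values in $X$ and $\Re$, respectively. Each $\mu\in\M$ satisfies Eq.~\eqref{eq:lin} for every $\theta$, with a matrix $A_\mu^\theta\ge0$ and a vector $q_\mu^\theta$. We denote their means by $A_\mu$ and $q_\mu$.

\begin{assumption}\label{asm:stoch}
Assumption~\ref{asm} holds with the expected value of the bracket in part (a), the mean matrix $A_{\hat\mu}$ in part (b), and the expected $N$-stage cost in part (d).
\end{assumption}

\begin{proposition}[Certainty Equivalence]\label{prop:ce}
Under Assumption~\ref{asm:stoch}, $G$ has a unique fixed point $c^*$ in $\Re^n_+$, and both the stochastic and the averaged problem have optimal cost $(c^*)'x$. The two problems have the same optimal policies within $\M$, and there is at least one.
\end{proposition}

\begin{proof}
Since $E\{g+\alpha c'f\}=\hat g+\alpha c'\hat f$, the two problems have the same mappings $G$ and $G_\mu$. In the stochastic problem, Eq.~\eqref{eq:step} and its equality case hold with the right side replaced by its conditional expectation given the past. Successive substitution of these nonnegative terms shows that Eq.~\eqref{eq:finite} holds for both problems.

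Thus the averaged problem inherits observability, and Prop.~\ref{prop:main} applies to it. Equation~\eqref{eq:verify} involves the control problem only through Eq.~\eqref{eq:finite} and $g\ge0$, so it holds for the stochastic problem too. This gives the optimal cost and an optimal policy. Finally, every $\mu\in\M$ has the same cost $\lim_kG_\mu^k(0)'x$ in both problems.
\end{proof}

\section{Markov Jump Problems and Their Deterministic Equivalents}\label{sec:jump}

Let the parameter be an observed Markov chain on $\{1,\dots,r\}$ with transition probabilities $p_{\theta w}$. At $(x,\theta)$ we choose $u$ from a nonempty set $U(x,\theta)$. With probability $p_{\theta w}$, we then pay $g(x,\theta,u,w)\ge0$ and move to $\big(f(x,\theta,u,w),w\big)$, where $f(x,\theta,u,w)\in X$. Under a policy $u=\mu(x,\theta)$ in $\M$, the functions $f$ and $g$ equal $A_\mu^{\theta w}x$ and $(q_\mu^{\theta w})'x$, with nonnegative coefficients.

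The deterministic problem that \cite{LB} associates with this model has states $\bar x=(x^1,\dots,x^r)\in X^r$ and controls $\bar u=(u^1,\dots,u^r)$, where $u^\theta\in U(x^\theta,\theta)$. Its system function $\bar f=(\bar f^1,\dots,\bar f^r)$ and cost per stage are
$$\bar f^w(\bar x,\bar u)=\sum_\theta p_{\theta w}f(x^\theta,\theta,u^\theta,w),\qquad
\bar g(\bar x,\bar u)=\sum_{\theta,w}p_{\theta w}g(x^\theta,\theta,u^\theta,w),$$
and $\bar f$ is required to take values in $X^r$. A policy $\mu\in\M$ induces the policy $\bar\mu(\bar x)=\big(\mu(x^1,1),\dots,\mu(x^r,r)\big)$. By substitution, $\bar\mu$ satisfies Eq.~\eqref{eq:lin} with the matrix $\bar A_\mu$ whose block $(w,\theta)$ is $p_{\theta w}A_\mu^{\theta w}$, and the vector $\bar q_\mu$ whose block $\theta$ is $\sum_wp_{\theta w}q_\mu^{\theta w}$.

For $c=\big(c(1),\dots,c(r)\big)\in\Re^{rn}_+$, put $G_\mu(c)=\bar q_\mu+\alpha\bar A_\mu'c$ and
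$$H(x,\theta,u,c)=\sum_wp_{\theta w}\big[g(x,\theta,u,w)+\alpha c(w)'f(x,\theta,u,w)\big].$$
Then $H\big(x,\theta,\mu(x,\theta),c\big)=G_\mu(c)(\theta)'x$. The conditions of \cite[Assumption~6.1]{LB} are as follows.

\begin{assumption}\label{asm:jump}
\leavevmode
\begin{itemize}
\item[(a)] There is a continuous $G:\Re^{rn}_+\to\Re^{rn}_+$ with $G(c)(\theta)'x=\min_{u\in U(x,\theta)}H(x,\theta,u,c)$. For each $c$ and $\theta$, some $\mu\in\M$ attains the minimum at all $x\in X$.
\item[(b)] The matrix $\alpha\bar A_{\hat\mu}$ is stable for some $\hat\mu\in\M$.
\item[(c)] The set $X$ contains all sufficiently small vectors of $\Re^n_+$.
\item[(d)] For some $N$, the optimal expected $N$-stage cost is positive at every $(x,\theta)$ with $x\ne0$.
\item[(e)] If $\mu^1,\dots,\mu^r\in\M$, then the policy $(x,\theta)\mapsto\mu^\theta(x,\theta)$ is in $\M$.
\end{itemize}
\end{assumption}

\begin{proposition}[Deterministic Equivalence]
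Under Assumption~\ref{asm:jump}, the deterministic problem with the policies $\bar\mu$ satisfies Assumption~\ref{asm}, and $G$ has a unique fixed point $c^*$ in $\Re^{rn}_+$. The optimal costs of the jump problem and the deterministic problem are
$$J^*(x,\theta)=c^*(\theta)'x,\qquad \bar J^*(\bar x)=\sum_\theta c^*(\theta)'x^\theta.$$
A policy $\mu\in\M$ is optimal exactly when $\bar\mu$ is, and such a policy exists.
\end{proposition}

\begin{proof}
Exchanging the order of summation gives
$$\bar g(\bar x,\bar u)+\alpha c'\bar f(\bar x,\bar u)=\sum_\theta H(x^\theta,\theta,u^\theta,c).$$
The terms can be minimized separately, so the minimum is $G(c)'\bar x$, and by conditions (a) and (e) a single $\bar\mu$ attains it. This is Assumption~\ref{asm}(a). Parts (b) and (c) of that assumption follow directly from conditions (b) and (c).

Taking conditional expectations as in the proof of Prop.~\ref{prop:ce}, we find that in the jump problem the optimal $k$-stage cost is $G^k(0)(\theta)'x$, and the $k$-stage cost of $\mu$ is $G_\mu^k(0)(\theta)'x$. Condition (d) thus gives $G^N(0)>0$, which is Assumption~\ref{asm}(d). So Prop.~\ref{prop:main} yields $c^*$ and the formula for $\bar J^*$. If $\mu$ is greedy for $c^*$, then as in Eq.~\eqref{eq:verify},
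$$G^k(0)(\theta)'x\le J^*(x,\theta)\le J_\mu(x,\theta)=\lim_{j\to\infty}G_\mu^j(0)(\theta)'x=c^*(\theta)'x.$$
Letting $k\to\infty$ gives the formula for $J^*$ and the optimality of $\mu$.

Finally, for any $\mu\in\M$, the cost of $\bar\mu$ is $\bar J_{\bar\mu}(\bar x)=\lim_kG_\mu^k(0)'\bar x$, so
$$\bar J_{\bar\mu}(\bar x)-\bar J^*(\bar x)=\sum_\theta\big[J_\mu(x^\theta,\theta)-J^*(x^\theta,\theta)\big].$$
The terms on the right are nonnegative, so the left side vanishes identically if and only if each of them does.
\end{proof}

\section{Concluding Remarks}

We have obtained Props.~1--10 of \cite{LB} under their original assumptions, using only finite horizon DP, monotone sequences, and elementary facts about matrix powers. The proof of Prop.~\ref{prop:main} also shows what the two system-theoretic assumptions are for. Stabilizability serves only to make the limit $c^*$ of VI from zero finite, and observability serves only to make it positive. Given these two properties, the convergence of that one sequence forces the greedy policy to be stable, and this in turn forces VI to converge from every nonnegative vector.

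\end{document}
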